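# THE GREEDY FEEDBACK ARC SET HEURISTIC ON RANDOM DIGRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a digraph with $n$ vertices and $m$ arcs. When its vertices are arranged on a line, the leftward arcs form a *feedback arc set* (*FAS*), whose size we denote by $r$. Algorithm GR of Eades, Lin and Smyth finds an arrangement in linear time by repeatedly removing a sink, a source, or a vertex of largest outdegree minus indegree. We ask what it achieves on typical input. Let $G$ be a random orientation of $G(n,p)$, where either $p\in(0,1]$ is constant, or $p\to0$ and $d=np\to\infty$. If ties are broken by label or at random, then with high probability GR returns
$$r/m=1/2-(\gamma_1+o(1))/\sqrt d,$$
where $\gamma_1$ is the value of a Brownian stopping problem and $0.81<\gamma_1<0.87$. We also consider all algorithms which remove one vertex at a time and see only degrees and the arcs already removed. Among those which, sinks apart, fill the line from the left, GR is asymptotically optimal. Among those which may use both ends, it is not: a new linear-time variant attains a constant $\gamma_2>\gamma_1$, and no such algorithm exceeds $\gamma_2$.

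## 1 INTRODUCTION

The size of a smallest FAS was first estimated for tournaments. Spencer [S71] showed that every tournament admits $r\le m/2-\Omega(n^{3/2})$, and de la Vega [d83] showed that a random tournament admits nothing below $m/2-1.73n^{3/2}$. For digraphs of maximum degree $\Delta$ without 2-cycles, Berger and Shor [BS90] obtained $r\le m/2-\Omega(m/\sqrt\Delta)$. The best constant in this bound was recently found by Zhou [Z26]:
$$r/m\le 1/2-\sqrt2/(6\sqrt\Delta),\qquad \sqrt2/6=0.235\ldots$$

Eades, Lin and Smyth [ELS93] gave up this order of magnitude in exchange for speed and simplicity. For connected digraphs without 2-cycles they proved that Algorithm GR achieves
$$r\le m/2-n/6.$$
At average degree $d$, this improves on the fraction $1/2$ by only $1/(3d)$. Greedy heuristics have since been compared experimentally [CW09], and the optimum for random digraphs has been bounded from below [DKR24]. We know of no asymptotic analysis of GR on random input.

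We give one for the random digraphs of the Abstract, which include random tournaments. GR improves on $1/2$ by $(\gamma_1+o(1))/\sqrt d$, where
$$\gamma_1=\max_\tau\,2\,\mathbb E[B_\tau/\tau].$$
Here $B$ is standard Brownian motion, and $\tau$ ranges over the randomized stopping times with $\mathbb P(\tau>t)=1/t$ for all $t\ge1$. We prove that $\gamma_1>0.81$. For comparison, the central limit theorem gives the constant $\frac23\sqrt{2/\pi}=0.53\ldots$ for the randomized Berger/Shor algorithm on the same input. We then show that alternating between the two ends of the line is strictly better than GR, and is optimal among the *degree rules* defined in Section 2.

Section 3 computes the expected effect of one removal, Section 4 derives a diffusion limit, and Section 5 proves the theorems. Section 6 lists what remains open.

Several tools are borrowed. The dyadic decomposition in Lemma 3.1 follows [d83], and switchings are a standard device for random graphs with given degrees. The limit of GR is an inverse first-passage problem [CCCS06, EJ16], whose barrier solutions are known to solve distribution-constrained stopping problems [BEES18]. Our comparison arguments are related to those of [CDGP16, B76], and our use of square-root boundaries to [B67, S69].

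## 2 DEGREE RULES AND A NEW ALGORITHM

For a vertex $u$ of the current digraph, let $\delta(u)$ be its outdegree minus its indegree. Our algorithms maintain two sequences $s_1,s_2$. Each step removes a vertex and either appends it to $s_1$ or prepends it to $s_2$; the output is $s_1s_2$. Algorithm GR sends a sink to $s_2$ or a source to $s_1$ whenever there is one. Otherwise it sends a vertex of maximum $\delta$ to $s_1$. The new algorithm changes only this last case.

```
procedure GR2 (G; var s);
s1 ← ∅; s2 ← ∅; left ← true;
while G ≠ ∅ do
  {if G has a sink u then s2 ← u s2
   else if G has a source u then s1 ← s1 u
   else {if left then {choose u of maximum δ; s1 ← s1 u}
                 else {choose u of minimum δ; s2 ← u s2};
         left ← not left};
   G ← G − u};
s ← s1 s2.
```

The bins of [ELS93], with a pointer to each extreme nonempty bin, implement GR2 in time $O(n+m)$, since deleting an arc changes $\delta$ at its remaining end by one.

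From now on $G$ is random, with vertex set $V=\{1,\dots,n\}$. Put $a(u,v)=1$ if $uv$ is an arc, $a(u,v)=-1$ if $vu$ is an arc, and $a(u,v)=0$ otherwise. The values for $u<v$ are independent, with probabilities $\pi_1=\pi_{-1}=p/2$ and $\pi_0=1-p$. **Throughout, either $p\in(0,1]$ is constant, or $p\to0$ and $d=np\to\infty$.** In statements about $r$, the term $o(1)$ tends to zero in probability.

Let the vertices be removed in the order $u_n,u_{n-1},\dots,u_1$. Put $S_k=\{u_1,\dots,u_k\}$ and $\delta_k(v)=\sum_{w\in S_k}a(v,w)$. An algorithm is a *degree rule* if $u_k$ and its destination are determined by

* the indegrees and outdegrees of $G$;
* the arcs incident with $u_n,\dots,u_{k+1}$;
* random bits independent of $G$.

Let $\mathcal F_k$ denote this information, which includes all current degrees. A degree rule is *one-ended* if it sends only sinks to $s_2$. We assume that GR and GR2 break ties using only $\mathcal F_k$, for instance by label or at random. Both are then degree rules, and GR is one-ended.

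Given $\mathcal F_k$, the digraph $G[S_k]$ is uniform among the oriented graphs with its indegrees and outdegrees. Indeed, all of these are equally likely and produce the same history.

The number of rightward arcs minus the number of leftward arcs is
$$W=\sum_k\pm\delta_k(u_k),$$
with the plus sign for vertices sent to $s_1$. The values $\delta_k(v)$, $v\in S_k$, sum to zero, so GR and GR2 both have $W=\sum_k|\delta_k(u_k)|$. Finally, $r=(m-W)/2$ and $m=(1+o(1))nd/2$. Thus $W=(\gamma+o(1))n\sqrt d$ is equivalent to $r/m=1/2-(\gamma+o(1))/\sqrt d$.

## 3 THE EFFECT OF ONE REMOVAL

Fix a degree rule. For a chain $\mathcal C$ of subsets of $V$, put
$$\sigma_{\mathcal C}(v)=\max_{S\in\mathcal C,\ x=\pm1}\Big|\,|\{w\in S:a(v,w)=x\}|-p|S|/2\,\Big|.$$

**Lemma 3.1** There is an absolute constant $C$ such that, for large $n$ and with probability at least $1-e^{-n}$, every chain $\mathcal C$ and every $U\subseteq V$ satisfy
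$$\sum_{v\in U}\sigma_{\mathcal C}(v)\le C\big(\sqrt{nd|U|}+n\log^2d\big).\tag{3.1}$$
Moreover,
$$\mathbb E\max_{\mathcal C}\sum_v(d+\deg v)\,\sigma_{\mathcal C}(v)^2\le Cnd^2\log^2d.\tag{3.2}$$

**Proof** Regard $\mathcal C$ as a family of initial segments of an ordering of $V$. Split $U$ into four parts according to the maximizing $x$ and the sign of the deviation. Put $e(v,w)=\mathbf 1_{a(v,w)=x}-p/2$ for $v\neq w$. Apart from a diagonal contribution of at most $n$, we must bound $|\sum_{v\in U}\sum_{w\in T(v)}e(v,w)|$ for arbitrary initial segments $T(v)$.

For $0\le j\le J=\lceil\log_2d\rceil$, cut the ordering at the positions $\lfloor in/2^j\rfloor$. This gives blocks of *level* $j$, each of size at most $3n2^{-j}$. Every $T(v)$ is a disjoint union of at most one block of each level and part of a block of level $J$.

The pairs $(v,w)$ used at level $j$ number at most $3n2^{-j}|U|$. They form one of at most $2^{jn}(2^j+1)^n$ possible sets. For a fixed set of $N$ pairs, Bernstein's inequality, applied separately to $v<w$ and $v>w$, bounds $|\sum e|$ by $C(\sqrt{pNz}+z)$ except with probability $4e^{-z}$. Take $z$ to be a large multiple of $(j+1)n$, apply the union bound, and sum over $j$. This gives the right side of (3.1). Since $|e|\le e+p$, the partial blocks contribute at most the bound for level $J$ plus $3pn^22^{-J}\le3n$.

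By (3.1), the $i$th largest value of $\sigma_{\mathcal C}$ is at most $C(\sqrt{nd/i}+n\log^2d/i)$. Hence $\sum_v\min(\sigma_{\mathcal C}(v),2d)^2\le Cnd\log^2d$. Now $\sigma_{\mathcal C}(v)\le\max(\deg v,d)$, and Chernoff's bound gives $\mathbb E[(\deg v)^3;\deg v>2d]=O(1)$. The event that (3.1) fails contributes $O(n^4e^{-n})$, and (3.2) follows. $\square$

Write $\sigma$ for $\sigma_{\mathcal C}$ when $\mathcal C=\{S_k\}$, so that $|\delta_k(v)|\le2\sigma(v)$. When (3.1) holds, we have for each fixed $\varepsilon>0$
$$\sum_{k\le\varepsilon n}|\delta_k(u_k)|\le(2C\sqrt\varepsilon+o(1))\,n\sqrt d.\tag{3.3}$$
A vertex removed as a sink or source at a step $k>\varepsilon n$ has $\sigma\ge\varepsilon d/2$. By (3.1), **such steps number $o(n)$ and contribute $o(n\sqrt d)$ to $\sum|\delta_k(u_k)|$.**

**Lemma 3.2** Let $f(a)=a$ or $f(a)=|a|-p$, and let $w_{k,v}\in[-1,1]$ be $\mathcal F_k$-measurable. Then
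$$\mathbb E\sum_k\Big|\sum_{v\in S_{k-1}}w_{k,v}f(a(u_k,v))\Big|\le Cn\sqrt{d\log d}.$$

**Proof** Call the sum inside the expectation $X$. Let $z$ be the list of initial indegrees and outdegrees, and $P$ its distribution. Its $2n$ entries are nonnegative integers of mean at most $d$, so its entropy is at most $Cn\log d$.

For a fixed list $z'$, let $X_{z'}$ be the sum obtained by giving the rule $z'$ in place of $z$. On impossible histories, extend the rule arbitrarily and use zero weights. In this run each step exposes fresh independent entries, and $f$ has mean zero and variance at most $p$. Hence $\mathbb Ee^{\theta X_{z'}}\le(2e^{\theta^2d})^n$ for $0<\theta\le1$, and
$$\mathbb E[P(z)e^{\theta X}]\le\sum_{z'}P(z')\,\mathbb Ee^{\theta X_{z'}}\le(2e^{\theta^2d})^n.$$
Jensen's inequality gives $\theta\,\mathbb EX\le Cn\log d+\theta^2dn$. Take $\theta=\sqrt{\log d/d}$. $\square$

Put $h_{k,v}=\delta_k(u_k)-\delta_k(v)$. Constants may now depend on $\varepsilon$, and on $p$ when $p$ is constant.

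**Lemma 3.3** For fixed $\varepsilon>0$,
$$\mathbb E\sum_{k\ge\varepsilon n}\ \sum_{v\in S_{k-1}}\Big|\mathbb E[a(u_k,v)\mid\mathcal F_k]-\frac{h_{k,v}}k\Big|\le Cnd^{1/3}\log^2d=o(n\sqrt d).$$

**Proof** Abbreviate $u=u_k$, $a=a(u,v)$ and $h=h_{k,v}$. Let $n_{xy}$ count the vertices $w\in S_k\setminus\{u,v\}$ with $a(u,w)=x$ and $a(v,w)=y$. Put
$$D=1+\max_{(x,y)\ne(0,0)}|n_{xy}-k\pi_x\pi_y|.$$

*Step 1.* We claim that
$$\mathbb E\sum_{k,v}|a|D^2\le Cnd^{7/3}\log^2d.\tag{3.4}$$
Let $D'$ be the maximum restricted to $x,y=\pm1$. The other counts follow by subtraction from the degrees of $u$ and $v$, so $D\le C(1+\sigma(u)+\sigma(v)+D')$. Each arc occurs once in the sum, so (3.2) handles the terms other than $D'$.

If $p\le d^{-1/3}$, then $D'$ is at most $np^2$ plus the number of common neighbours of $u$ and $v$ in $G$. That number is binomial with mean at most $np^2\le d^{2/3}$, and for a fixed pair it is independent of $a$. The contribution is $O(nd\cdot d^{4/3})$.

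If $p>d^{-1/3}$, let $\mathcal C(u,x)$ be the chain of sets $S_j\cap\{w:a(u,w)=x\}$. Then $|n_{xy}-kp^2/4|\le\sigma_{\mathcal C(u,x)}(v)+\sigma(u)$. Summing the squares of the first term over all $u,v$ and using (3.2) gives $O(n^2d\log^2d)$. This is $O(nd^{7/3}\log^2d)$, and (3.4) is proved.

*Step 2.* Define
$$\alpha=n_{1,0}+n_{0,1},\qquad\beta=n_{0,-1}+n_{-1,0},\qquad\kappa=n_{1,-1}+n_{-1,1},$$
$$\xi=n_{1,0}-n_{0,1},\qquad\eta=n_{0,-1}-n_{-1,0},\qquad\zeta=n_{1,-1}-n_{-1,1}.$$
Then $h=\xi+\eta+2\zeta+2a$. Let $\mathbb E'$ denote expectation given $\mathcal F_k$, the event $|a|=1$, and $\alpha,\beta,\kappa$. Two switchings reverse the arc between $u$ and $v$ while preserving all indegrees, all outdegrees, and $\alpha,\beta,\kappa$.

The first reverses a directed triangle through this arc, and can be done in $(\kappa-a\zeta)/2$ ways. The second uses a vertex $w$ not adjacent to $u$ and a vertex $w'$ not adjacent to $v$, and replaces the path $w'uvw$ by $w'vuw$. When $a=-1$ the roles of $u$ and $v$ are exchanged. It can be done in $(\alpha-a\xi)(\beta-a\eta)/4$ ways.

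Each switching is undone by one of its own kind, and the conditional distribution is uniform. Double counting therefore gives
$$\mathbb E'[a(\kappa-a\zeta)]=0,\qquad\mathbb E'[a(\alpha-a\xi)(\beta-a\eta)]=0.$$
Solving for $\mathbb E'\zeta$ and $\mathbb E'(\xi+\eta)$, we obtain $h=\Lambda\,\mathbb E'a+\mathbb E'R$, where
$$\Lambda=\frac{2\alpha\beta}{\alpha+\beta}+2\kappa+2,\qquad R=\frac{2a\xi\eta-(\alpha-\beta)(\eta-\xi)}{\alpha+\beta}.$$
Both fractions are read as zero if $\alpha+\beta=0$.

The first fraction lies between $\alpha$ and $\beta$, so $|\Lambda-kp|\le CD$. Also $|h|\le CD$ and $|R|\le C\min(D,D^2/(\alpha+\beta))$. If $p=1$ then $R=0$. Otherwise $\alpha+\beta=2kp(1-p)+O(D)$, so at least one of $\alpha+\beta$ and $D$ is $\Omega(d)$. In every case $|R|\le CD^2/d$. Now
$$kp\,\mathbb E'a-h=(kp-\Lambda)\,\mathbb E'a-\mathbb E'R.$$
This gives first $|\mathbb E'a|\le C\,\mathbb E'D/d$, and then $|kp\,\mathbb E'a-h|\le C\,\mathbb E'[D^2]/d$. With $q=\mathbb E[\,|a|\mid\mathcal F_k]$, it follows that
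$$\Big|\mathbb E[a\mid\mathcal F_k]-\frac hk\Big|\le\frac C{d^2}\,\mathbb E[\,|a|D^2\mid\mathcal F_k]+\frac Cd\,|q-p|\,|h|.$$

*Step 3.* The first term is summed by (3.4). Lemma 3.2, with weights $\operatorname{sgn}(q-p)$, gives $\mathbb E\sum|q-p|\le Cn\sqrt{d\log d}$. So the second terms with $|h|\le d^{3/4}$ contribute $O(nd^{1/4}\sqrt{\log d})$. The rest contribute at most $Cd^{-7/4}\,\mathbb E\sum(|a|+p)h^2$. Since $|h|\le2\sigma(u)+2\sigma(v)$, this is $O(nd^{1/4}\log^2d)$ by (3.2). $\square$

## 4 THE DIFFUSION LIMIT

Lemma 3.3 tells us which drift to subtract. Put
$$t_k=\frac nk,\qquad c_k=\sum_{j>k}\frac{\delta_j(u_j)}{j(j-1)},\qquad Y_k(v)=\frac n{\sqrt d}\Big(\frac{\delta_k(v)}k-c_k\Big).$$
The values $Y_k$ and $\delta_k$ order $S_k$ in the same way. Since $\delta_{k-1}(v)=\delta_k(v)+a(u_k,v)$,
$$Y_{k-1}(v)-Y_k(v)=\frac{t_{k-1}}{\sqrt d}\Big(a(u_k,v)-\frac{h_{k,v}}k\Big).\tag{4.1}$$
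With $M_k=kc_k/\sqrt d$, direct substitution gives $M_{k-1}-M_k=Y_k(u_k)/n$ for $k\ge2$. Hence
$$M_k=\frac1n\sum_{j>k}Y_j(u_j),\qquad\frac{\delta_k(u_k)}{\sqrt d}=\frac{Y_k(u_k)}{t_k}+M_k.\tag{4.2}$$

Let $\nu^n$ put mass $1/n$ at each point $(t_k,Y_k(u_k))$. Let $\rho^n_t$ put mass $1/n$ at each $Y_k(v)$ with $v\in S_k$, where $k=\lfloor n/t\rfloor$. Write $P_t$ for convolution with the normal law $N(0,t)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Lemma 4.1** For fixed $t\ge1$ and smooth compactly supported $f$, the quantity
$$e_n(t,f)=\int f\,\mathrm d\rho^n_t+\int_{t'<t}P_{t-t'}f(x)\,\nu^n(\mathrm dt',\mathrm dx)-P_tf(0)$$
tends to zero in probability.

**Proof** Let $K=\lfloor n/t\rfloor$ and $\psi(t',x)=P_{t_K-t'}f(x)$. As $t_K=t+O(1/n)$, telescoping gives
$$ne_n=\sum_{k>K}\sum_{v\in S_{k-1}}\big[\psi(t_{k-1},Y_{k-1}(v))-\psi(t_k,Y_k(v))\big]+\sum_v\psi(1,Y_n(v))-nP_tf(0)+O(1).$$
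Each $Y_n(v)=\delta_n(v)/\sqrt d$ is asymptotically standard normal. Any two of them become independent when one term of size at most $d^{-1/2}$ is deleted. By Chebyshev's inequality, everything after the double sum is $o(n)$ in probability.

Let $I$ be the increment (4.1), and note that $|h|/k\le2$. We have $\psi_{t'}=-\psi_{xx}/2$ and $t_{k-1}-t_k=t_{k-1}^2p/d+O(n^{-2})$. By Taylor's theorem, each term of the double sum equals
$$\psi_xI+\frac{t_{k-1}^2\psi_{xx}}{2d}(|a|-p)+O\Big(|I|^3+\frac{|I|}n+\frac{|h|}{kd}+\frac1{n^2}\Big),$$
with derivatives evaluated at $(t_k,Y_k(v))$. Since $\mathbb E\sum|a|\le nd$ and, by (3.2), $\mathbb E\sum|h|/k=O(n\sqrt d\log d)$, the remainders total $o(n)$ in mean. So do the second terms, by Lemma 3.2.

Put $Z_k=\sum_vt_{k-1}\psi_x\,a(u_k,v)$. By Lemma 3.3, the first terms total
$$d^{-1/2}\sum_{k>K}\big(Z_k-\mathbb E[Z_k\mid\mathcal F_k]\big),$$
up to an error of mean $o(n)$. This is a sum of martingale differences. As $|Z_k|\le Cn$, its variance is at most $(Cn/d)\sum\mathbb E|Z_k|$, which is $o(n^2)$ by Lemma 3.2. $\square$

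We now describe the possible limits. A *schedule* is a probability measure $\nu$ on $[1,\infty)\times\mathbb R$, with first marginal $t^{-2}\mathrm dt$, such that
$$\rho_t=N(0,t)-\int_{t'<t}N(x,t-t')\,\nu(\mathrm dt',\mathrm dx)$$
is a nonnegative measure for every $t\ge1$. Then $\rho_t$ has mass $1/t$ and a density, also written $\rho_t$, dominated by that of $N(0,t)$. In particular $\int|y|\rho_t(y)\,\mathrm dy\le1$ and $\int_{t'<t}x^2\,\mathrm d\nu\le t$.

The function $F(t,y)=\rho_t((-\infty,y])$ is continuous, because $\nu$ gives no mass to a fixed time. It satisfies $F(1,y)=\Phi(y)$ and, in the sense of distributions,
$$(\partial_t-\tfrac12\partial_y^2)F=-\nu(\mathrm dt,(-\infty,y])\,\mathrm dy.\tag{4.3}$$
Define
$$M(t)=\int_{t'<t}x\,\mathrm d\nu=-\int y\rho_t(y)\,\mathrm dy=\int\Big(F(t,y)-\frac{\mathbf 1_{y>0}}t\Big)\mathrm dy,\tag{4.4}$$
$$\Gamma(\nu)=\int\Big|\frac xt+M(t)\Big|\,\mathrm d\nu,\qquad\Gamma_0(\nu)=\int\Big(\frac xt+M(t)\Big)\mathrm d\nu=2\int_1^\infty\frac{M(t)}{t^2}\,\mathrm dt=2\int\frac xt\,\mathrm d\nu.$$
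The last two equalities follow from Fubini's theorem. Note that $x/t+M(t)=\int(x-y)\rho_t(y)\,\mathrm dy$.

Call $\nu$ *$\lambda$-greedy* if it is a sum $\nu^++\nu^-$ of two nonnegative measures such that

* $\nu^+$ has first marginal $\lambda t^{-2}\mathrm dt$ and is carried by $\{F=1/t\}$;
* $\nu^-$ is carried by $\{F=0\}$.

Thus a fraction $\lambda$ of the mass is removed from the top of $\rho_t$, and the rest from the bottom.

Fix a countable, uniformly dense family of test functions. A sequence of outcomes is *regular* if (3.1) holds for all large $n$, and $e_n(t,f)\to0$ for almost every $t$ and every $f$ in the family. The errors $e_n$ are bounded. So by Lemmas 3.1 and 4.1, every subsequence of values of $n$ has a further subsequence along which the outcomes are almost surely regular. To prove limits in probability, it therefore suffices to consider regular sequences.

**Lemma 4.2** Every regular sequence has a subsequence along which $\nu^n$ converges weakly to a schedule $\nu$, and
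$$\frac1{n\sqrt d}\sum_k|\delta_k(u_k)|\to\Gamma(\nu),\qquad\frac1{n\sqrt d}\sum_k\delta_k(u_k)\to\Gamma_0(\nu).$$
The subsequence can be chosen so that $\nu$ is $1$-greedy for GR and $\frac12$-greedy for GR2.

**Proof** The first marginal of $\nu^n$ tends to $t^{-2}\mathrm dt$. For $k\ge\varepsilon n$, (3.1) gives $|c_k|\le C\sqrt d/n$, and hence $|Y_k(v)|\le C(1+\sigma(v)/\sqrt d)$. By (3.1) again, the measures $\nu^n$ are tight, and $x$ is uniformly integrable on bounded time intervals. Pass to a weak limit $\nu$. Regularity shows that $\rho^n_t\to\rho_t$ vaguely for almost every $t$. By continuity in $t$, every $\rho_t$ is nonnegative, so $\nu$ is a schedule.

By (4.2), $M_{\lfloor n/t\rfloor}\to M(t)$ boundedly on bounded intervals. By (4.2) again, the two sums restricted to $k>\varepsilon n$ converge to the two integrals restricted to $t<1/\varepsilon$. Let $\varepsilon\to0$ and use (3.3).

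For GR or GR2, split $\nu^n$ into $\nu^{n,+}$ and $\nu^{n,-}$ according as $u_k$ goes to $s_1$ or $s_2$. We may assume that both parts converge, to $\nu^+$ and $\nu^-$. Their marginals are as required, because only $o(n)$ steps $k>\varepsilon n$ remove sinks or sources.

Suppose $F(t_0,x_0)<1/t_0$ with $t_0>1$. There are then $x_1>x_0$ and a bounded open interval $J\ni t_0$ on which $\rho_t((x_1,\infty))>0$. So the set of $t\in J$ with $\rho^n_t((x_1,\infty))=0$ has measure tending to zero. Each step occupies a time interval of length at least $1/(n+1)$. Hence, at all but $o(n)$ steps with $t_k\in J$, some $v\in S_k$ has $Y_k(v)>x_1$. At such a step, a vertex of maximum $\delta$ also has $Y_k>x_1$. It follows that $\nu^+(J\times(-\infty,x_1))=0$, and so $\nu^+$ is carried by $\{F=1/t\}$. The argument for $\nu^-$ is symmetric. $\square$

## 5 THE PERFORMANCE OF GR AND GR2

We use two standard facts.

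The first is Rost's theorem [R71]. For a transient Markov process with initial law $\mu$ and potential kernel $U$, with $\mu U$ $\sigma$-finite, a measure $\nu$ is the law of the process at a randomized stopping time if and only if $\nu U\le\mu U$. Apply this to $(t,B_t)_{t\ge1}$. It shows that schedules are exactly the laws of $(\tau,B_\tau)$ for randomized stopping times with $\mathbb P(\tau>t)=1/t$. By the strong Markov property, $\rho_t$ is then the law of $B_t$ on $\{\tau>t\}$.

The second is the maximum principle. Let $E$ be continuous on $[t_0,T]\times I$, where $I$ is $\mathbb R$ or $[0,\infty)$. Suppose that $E\le c$ at time $t_0$, at the endpoint of $I$ if there is one, and in the uniform limit $|y|\to\infty$. If $(\partial_t-\frac12\partial_y^2)E\le0$ in distributions wherever $E>c$, then $E\le c$. (Otherwise $E-\theta/(T-t)$ has an interior maximum above $c$ for small $\theta>0$. Mollifying $E$ near the maximizers produces a point with $\partial_t>0\ge\partial_y^2$, a contradiction.)

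**Lemma 5.1** Let $\nu,\nu'$ be schedules, with distribution functions $F,F'$. If $\nu'$ is $1$-greedy, then $F\le F'$. If both are $\frac12$-greedy, then $F=F'$.

**Proof** Let $\lambda=1$ or $\frac12$ respectively, and put $E=F-F'$. On the open set $\{E>0\}$ we have $F'<1/t$ and $F>0$. The first inequality shows that $\nu'^+$ has no mass at or below $y$, so
$$\nu'(\mathrm dt,(-\infty,y])\le(1-\lambda)t^{-2}\mathrm dt.$$
The second shows, when $\lambda=\frac12$, that $\nu^-$ has no mass above $y$, so
$$\nu(\mathrm dt,(-\infty,y])\ge(1-\lambda)t^{-2}\mathrm dt.$$
When $\lambda=1$ this is trivial. By (4.3), $E$ is a subsolution on $\{E>0\}$. It vanishes at $t=1$, and $|E|\le2\Phi(-|y|/\sqrt t)$. Hence $E\le0$. For $\lambda=\frac12$, exchange $\nu$ and $\nu'$. $\square$

**Theorem 5.2** Under the assumptions of Section 2, Algorithm GR returns
$$r/m=1/2-(\gamma_1+o(1))/\sqrt d,\qquad\gamma_1=\max_\tau2\,\mathbb E[B_\tau/\tau].$$
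Every one-ended degree rule returns $r/m\ge1/2-(\gamma_1+o(1))/\sqrt d$.

**Proof** By Lemma 4.2, a $1$-greedy schedule exists. By Lemma 5.1 and (4.4), every such schedule maximizes $M(t)$ for every $t$. It therefore maximizes $\Gamma_0$, and by Rost's theorem the maximum is $\gamma_1$. For a one-ended rule, (3.3) and the estimate on sinks give $W=\sum\delta_k(u_k)+o(n\sqrt d)$. Both assertions now follow from Lemma 4.2. $\square$

**Theorem 5.3** $0.81<\gamma_1<0.87$.

**Proof** Put $Q=1-\Phi$, $L(x)=\varphi(x)-xQ(x)$, and
$$R(x)=Q(x)/\varphi(x)=\int_0^\infty e^{-zx-z^2/2}\,\mathrm dz.$$
Then $R$ is convex, $R'=-L/\varphi$, and $R''=xR'+R$. Every admissible $\tau$ has $\mathbb E\tau^{-1}=1/2$ and $\mathbb E\tau^{-1/2}=2/3$.

*Upper bound.* Let $x_0=3/2$, $b=11/4$, $R_0=R(x_0)$ and $\kappa=-R'(x_0)$. Let $\psi$ equal $R$ on $[x_0,\infty)$, and equal the tangent $R_0+\kappa(x_0-x)$ to the left of $x_0$. Since $\kappa x_0<R_0$, we have $\psi''-x\psi'-\psi\le0$. By Itô's formula, $t^{-1/2}\psi((b-B_t)/\sqrt t)$ is a positive supermartingale. As $\psi$ lies above its tangent,
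$$\tfrac23(R_0+\kappa x_0)+\kappa\,\mathbb E[B_\tau/\tau]-\tfrac12\kappa b\le\mathbb E\psi(b-B_1).$$
With $z=b-x_0$, the right side equals $R_0Q(z)+\kappa L(z)+(\Phi(z)-R_0\varphi(z))/b$, which is $0.35690\ldots$. Since $R_0\approx0.515816$ and $\kappa\approx0.226276$, we get $\gamma_1<0.866$.

*Lower bound.* Let $T(x)=x\varphi(x)/\varphi(1)$ for $x\ge1$, and define $X$ by $T(X)=\Phi(B_1)$. Then $X$ is a decreasing function of $B_1$, and has density $(x^2-1)\varphi(x)/\varphi(1)$. Put $X_t=X-(B_t-B_1)$, and let $\tau$ be the first time that $X_t=\sqrt t$.

The function $t^{-3/2}(x^2/t-1)\varphi(x/\sqrt t)/\varphi(1)$ solves the heat equation, vanishes at $x=\sqrt t$, and has the correct initial value. It is therefore the density of $X_t$ on $\{\tau>t\}$. Its integral is $1/t$, so $\tau$ is admissible.

The process $t^{-1}R'(X_t/\sqrt t)$ is a bounded martingale up to time $\tau$. Hence $\mathbb E[1/\tau\mid X]=g(X)$, where $g=R'/R'(1)$. Since $B_\tau=B_1+X-\sqrt\tau$,
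$$\gamma_1\ge2\,\mathbb E[B_1g(X)]+2\,\mathbb E[Xg(X)]-\tfrac43.$$
Integration by parts gives
$$\mathbb E[Xg(X)]=\frac{6\varphi(1)-2Q(1)}{15L(1)}>0.9078,\qquad\mathbb E[g(X);X>x]=\frac{2xL(x)+(x^2-1)(Q(x)-xL(x))}{4L(1)}.$$
Cut $[1,\infty)$ into seven cells $[x_{i-1},x_i)$, and let $g_i$ be the conditional mean of $g(X)$ on cell $i$. Put $I_i=\mathbb E[B_1;X<x_i]=\varphi(\Phi^{-1}(T(x_i)))$. To three decimals:

| $x_i$ | 1.25 | 1.5 | 1.75 | 2 | 2.5 | 3 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $g_i$ | .867 | .722 | .598 | .499 | .396 | .295 | .214 |
| $I_i$ | .114 | .278 | .380 | .395 | .263 | .111 | 0 |

Both $B_1$ and $g(X)$ decrease with $X$, so they are positively correlated on each cell. Thus $\mathbb E[B_1g(X)]\ge\sum_{i\le6}I_i(g_i-g_{i+1})>0.164$, and $\gamma_1>0.81$. $\square$

For rules which use both ends, the value $\Gamma$ is not linear in the schedule. We bound it by an energy, which can then be maximized by symmetrization. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

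**Lemma 5.4** Every schedule satisfies
$$\Gamma(\nu)\le\frac1{\sqrt\pi}+\int_1^\infty\|\rho_t\|^2\,\mathrm dt,$$
with equality if $\nu$ is $\lambda$-greedy for some $\lambda$.

**Proof** Take independent realizations $(B,\tau)$ and $(B',\tau')$ of $\nu$. Put $D=B-B'$ and $\theta=\min(\tau,\tau',T)$. Apply Itô's formula to $(P_\epsilon|\cdot|)(D_t)$. The second derivative of $P_\epsilon|\cdot|$ is twice the density of $N(0,\epsilon)$, so letting $\epsilon\to0$ gives
$$\mathbb E|D_\theta|=\frac2{\sqrt\pi}+2\int_1^T\|\rho_t\|^2\,\mathrm dt.$$
By independence, the left side also equals
$$2\int_{t<T}\int|x-y|\rho_t(y)\,\mathrm dy\,\mathrm d\nu+\iint|y-y'|\rho_T(y)\rho_T(y')\,\mathrm dy\,\mathrm dy'.$$
The last term is at most $2/T$. Let $T\to\infty$, and use $|x/t+M(t)|\le\int|x-y|\rho_t(y)\,\mathrm dy$. This is an equality when $\rho_t$ lies entirely on one side of $x$. $\square$

**Lemma 5.5** Let $\rho'_t$, $t\ge1$, be densities of mass $1/t$, and put $A(t,z)=\int_{-z}^z\rho'_t$ for $z\ge0$. Suppose that $A$ is continuous, that $A(1,z)\ge2\Phi(z)-1$, and that $A$ solves the heat equation where $A<1/t$. Then every schedule has $\|\rho_t\|\le\|\rho'_t\|$ for all $t$. Equality implies that $\rho_t$ and $\rho'_t$ are positive on sets of equal measure.

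**Proof** Let $K(t,z)$ be the largest mass that $\rho_t$ gives to a set of measure $2z$. Fix $h>0$, and suppose that $K(t_0,\cdot)\le A(t_0,\cdot)+h$. This is true for $t_0=1$.

For $t_0\le t\le t_0+h$ we have $\rho_t\le P_{t-t_0}\rho_{t_0}$. Let $\#$ denote symmetric decreasing rearrangement. Riesz's inequality [LL01] states that $\int f_1(f_2*f_3)\le\int f_1^\#(f_2^\#*f_3^\#)$ for nonnegative functions. It yields
$$K(t,z)\le H(t,z):=\int_{-z}^zP_{t-t_0}\rho_{t_0}^\#.$$
The function $H$ solves the heat equation, vanishes at $z=0$, and equals $K$ at time $t_0$. Also $H\le1/t_0\le1/t+h$. So wherever $H-A>h$ we have $A<1/t$, and there $H-A$ solves the heat equation. By Dini's theorem, $A\to1/t$ uniformly on $[t_0,t_0+h]$ as $z\to\infty$. The maximum principle gives $H-A\le h$. By induction $K\le A+h$ at all times, and so $K\le A$.

For $c>0$ it follows that
$$\int(\rho_t-c)^+=\sup_z\big(K(t,z)-2cz\big)\le\int(\rho'_t-c)^+.$$
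Integrating over $c$ compares the norms. If they are equal, the two sides agree for all $c$, and so do their derivatives at $c=0^+$. These derivatives are the negatives of the two measures in the statement. $\square$

**Theorem 5.6** There is an absolute constant $\gamma_2$, with $\gamma_1<\gamma_2<0.99$, for which the following holds under the assumptions of Section 2. Algorithm GR2 returns
$$r/m=1/2-(\gamma_2+o(1))/\sqrt d,$$
and every degree rule returns $r/m\ge1/2-(\gamma_2+o(1))/\sqrt d$.

**Proof** By Lemmas 4.2 and 5.1, $\frac12$-greedy schedules exist and all have the same $F^*$ and $\rho^*_t$. Put
$$\gamma_2=\frac1{\sqrt\pi}+\int_1^\infty\|\rho^*_t\|^2\,\mathrm dt.$$
The assertion about GR2 follows from Lemmas 4.2 and 5.4.

Reflection in $y=0$ preserves $\frac12$-greedy schedules, so $\rho^*_t$ is even. Hence $A(t,z)=2F^*(t,z)-1/t$ is its mass on $[-z,z]$. Where $A<1/t$ we have $0<F^*<1/t$, so the right side of (4.3) is $-1/(2t^2)$. Thus $A$ solves the heat equation there. By Lemmas 5.4 and 5.5, $\Gamma(\nu)\le\gamma_2$ for every schedule. Since $W\le\sum|\delta_k(u_k)|$, Lemma 4.2 gives the bound for all degree rules.

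Next let $F$ and $\rho_t$ belong to a $1$-greedy schedule. For it $\Gamma=\Gamma_0=\gamma_1$, so Lemma 5.4 gives
$$\gamma_1=\frac1{\sqrt\pi}+\int_1^\infty\|\rho_t\|^2\,\mathrm dt.$$
Comparing with the stopping time $\tau=1/\Phi(B_1)$ by Lemma 5.1 shows that $F>0$ everywhere. For $t>1$ and sufficiently negative $y$ we have $F<1/t$. There $F$ solves the heat equation, and so is real analytic in $y$. It is not constant, since it tends to zero as $y\to-\infty$. Hence $\rho_t$ is positive on a set of infinite measure.

On the other hand, $\rho_t^*$ has bounded support for almost every $t$, because mass is removed from both its top and its bottom. By Lemma 5.5, $\|\rho_t\|<\|\rho^*_t\|$ for almost every $t$, and so $\gamma_1<\gamma_2$.

Finally, apply Lemma 5.5 to $\rho'_t(y)=t^{-3/2}f(y/\sqrt t)$, where $f(x)=(1-x^2)^+\varphi(x)/(2\varphi(1))$. Here $A(t,z)=zt^{-3/2}\varphi(z/\sqrt t)/\varphi(1)$ for $z\le\sqrt t$, which solves the heat equation. Also $A(1,z)\ge\min(z,1)\ge2\Phi(z)-1$. Since $\|f\|^2<0.637$, we obtain $\gamma_2\le1/\sqrt\pi+\frac23\|f\|^2<0.99$. $\square$

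## 6 REMARKS

By (3.1), with high probability every arrangement of $G$ has $W=O(n\sqrt d)$. So on these digraphs GR comes within a constant factor of the best possible saving below $m/2$. On a random tournament, its saving exceeds $0.4\,n^{3/2}$ with high probability.

No such statement holds for all inputs and all tie-breaking. In the tournament on $\mathbb Z_{2j+1}$ in which $i$ beats $i+1,\dots,i+j$, GR may remove $0$ and then $j$. This adds $1$ to $W$ and leaves the tournament of the same kind on $2j-1$ vertices. Continuing in this way gives exactly $r=m/2-\lfloor n/2\rfloor/2$, the bound for tournaments in [ELS93].

Our results do not cover bounded average degree, or sequences $p\to1$ with $p<1$. We have no closed form for either constant, and no numerical lower bound for $\gamma_2-\gamma_1$. The optimality statements concern degree rules only, and do not apply to algorithms which inspect the remaining arcs or move vertices already placed.

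Coleman and Wirth [CW09] studied a two-ended variant of GR which removes a vertex of maximum $|\delta|$. With ties broken as in Section 2, it is a degree rule, so Theorem 5.6 bounds its performance. We have not proved that it attains $\gamma_2$. To do so, it would suffice to show that its limit uses the two ends at equal rates, which GR2 ensures by construction.

## REFERENCES

[**B67**] L. Breiman, **First exit times from a square root boundary**, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* II, Part 2 (1967) 9-16.

[**B76**] C. Bandle, **On symmetrizations in parabolic equations**, *J. Analyse Math.* 30 (1976) 98-112.

[**BEES18**] M. Beiglböck, M. Eder, C. Elgert & U. Schmock, **Geometry of distribution-constrained optimal stopping problems**, *Probab. Theory Related Fields* 172 (2018) 71-101.

[**BS90**] B. Berger & P. W. Shor, **Approximation algorithms for the maximum acyclic subgraph problem**, *Proc. First ACM-SIAM Symposium on Discrete Algorithms* (1990) 236-243.

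[**CCCS06**] L. Cheng, X. Chen, J. Chadam & D. Saunders, **Analysis of an inverse first passage problem from risk management**, *SIAM J. Math. Anal.* 38 (2006) 845-873.

[**CDGP16**] G. Carinci, A. De Masi, C. Giardinà & E. Presutti, *Free Boundary Problems in PDEs and Particle Systems*, Springer (2016).

[**CW09**] T. Coleman & A. Wirth, **Ranking tournaments: local search and a new algorithm**, *ACM J. Exp. Algorithmics* 14 (2009).

[**d83**] W. F. de la Vega, **On the maximum cardinality of a consistent set of arcs in a random tournament**, *J. Combin. Theory, Series B* 35 (1983) 328-332.

[**DKR24**] H. Diamond, M. Kon & L. Raphael, **Asymptotic lower bounds for the feedback arc set problem in random graphs**, arXiv:2409.16443 (2024).

[**EJ16**] E. Ekström & S. Janson, **The inverse first-passage problem and optimal stopping**, *Ann. Appl. Probab.* 26 (2016) 3154-3177.

[**ELS93**] P. Eades, X. Lin & W. F. Smyth, **A fast and effective heuristic for the feedback arc set problem**, *Inform. Process. Lett.* 47 (1993) 319-323.

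[**LL01**] E. H. Lieb & M. Loss, *Analysis*, second edition, American Mathematical Society (2001).

[**R71**] H. Rost, **The stopping distributions of a Markov process**, *Invent. Math.* 14 (1971) 1-16.

[**S69**] L. A. Shepp, **Explicit solutions to some problems of optimal stopping**, *Ann. Math. Statist.* 40 (1969) 993-1010.

[**S71**] J. Spencer, **Optimal ranking of tournaments**, *Networks* 1 (1971) 135-138.

[**Z26**] Y. Zhou, **The optimal constant for minimum weight feedback arc sets in oriented graphs**, arXiv:2607.20996 (2026).
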